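# On representing k-submodular functions and 2-extendible systems by knapsack and matroid constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for k-submodular maximization with a knapsack and m matroid constraints resemble those for submodular maximization with one more matroid. We ask whether additional constraints can really replace the choice of labels. A formulation of complexity $p$ consists of up to $2^p$ ordinary submodular maximization problems. Each may use arbitrarily many copies of every element, any nonnegative submodular objective, $p$ knapsacks, and $p$ matroids per copy. The formulation may depend on the k-submodular function in any way, but not on the outer constraints. For nonnegative functions, monotone or not, all optimal values can be preserved within a factor $k$ without additional constraints. We prove that in the worst case constraints do not help: for all $k\ge2$, $p\ge1$ and $0<\varepsilon<1$, some monotone k-submodular function on $(kp/\varepsilon)^{O(1)}$ elements forces a factor $k-\varepsilon$ on every formulation of complexity $p$. The same method gives, for infinitely many $n$, a 2-extendible system on $n$ elements whose rank function forces either complexity or loss $n^{\Omega(1)}$. Both bounds are unconditional and concern representation, not running time.

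**Keywords** k-Submodularity · Knapsack constraint · Matroid constraint · Extendible system · Lower bound

**Mathematics Subject Classification** 90C27 · 05B35 · 68W25

## 1 Introduction

Let $G$ be a set of $n$ elements, and let $(k+1)^G$ consist of the tuples $\mathbf x=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $G$. The elements of $X_i$ have *label* $i$, and $U(\mathbf x)=\bigcup_iX_i$ is the *support*. The tuple $\mathbf x\sqcap\mathbf y$ keeps the labels on which $\mathbf x$ and $\mathbf y$ agree. The tuple $\mathbf x\sqcup\mathbf y$ keeps every label used by either one, except at elements that receive two different labels. Following Huber and Kolmogorov (2012), $f:(k+1)^G\to R_+$ is *k-submodular* if

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y.$$

Given nonnegative weights $w_v$, a budget $B$ and matroids $(G,\mathcal L_1),\dots,(G,\mathcal L_m)$, Yu et al. (2023) studied the problem

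$$\max\Big\{f(\mathbf x)\ \Big|\ \sum_{v\in U(\mathbf x)}w_v\le B,\ \ U(\mathbf x)\in\bigcap_{i=1}^m\mathcal L_i\Big\}.\tag{1}$$

Their ratio for monotone $f$ is $\frac1{m+2}(1-e^{-(m+2)})$. This is exactly the ratio of Sarpatwar et al. (2019) for an ordinary monotone submodular function with a knapsack and $m+1$ matroids. The coincidence is suggestive, because "one label per element" is a partition matroid on $G\times[k]$.

Is problem (1), at least approximately, an ordinary submodular problem with a few more constraints? A positive answer with a loss independent of $k$ would give a common explanation for the many results that have been carried over to k-submodular functions one at a time. We show that the answer is negative, and we determine the loss exactly.

### 1.1 Related work

For monotone submodular maximization, Fisher et al. (1978) obtained the ratio $1/(m+1)$ under $m$ matroids, and Calinescu et al. (2011) obtained $1-1/e$ under one matroid. For unconstrained k-submodular maximization, Ward and Živný (2016) gave the ratio $1/3$. Iwata et al. (2016) gave $1/2$ in general and $k/(2k-1)$ in the monotone case, and Chen (2026) showed that the latter is optimal. Under one matroid, Sakaue (2017) reached $1/2$ for monotone functions and Wang et al. (2026) reached $0.48$ for non-monotone ones. Chen et al. (2026) reached $1/2-\varepsilon$ under a fixed number of knapsacks. All these k-submodular algorithms are analyzed directly.

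Singh et al. (2012) proposed to reduce the case $k=2$ to a submodular function and a matroid, and found that the function may have to take negative values. Chaudhury et al. (2026) gave a monotone 2-submodular function with no monotone submodular extension to $G\times[2]$. These examples concern exact extension to one particular ground set. They leave open approximate representations, larger ground sets and further constraints. Approximation of one class of set functions by another, without auxiliary constraints, was studied by Devanur et al. (2013) and Balcan and Harvey (2018).

A parallel question arises for constraints. Every independence system is an intersection of matroids (Korte and Hausmann 1978). Mestre (2006) introduced $m$-extendible systems, which contain the intersections of $m$ matroids and share their greedy guarantee. Matchings are 2-extendible, and no fixed number of matroids describes them exactly in all graphs (Fekete et al. 2003). However, they are described exactly by one matroid per vertex, with each edge in only two of these matroids.

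### 1.2 Our contributions

We study formulations that may use enumeration, any number of copies of each element, a non-monotone submodular objective, and auxiliary knapsacks and matroids (Definition 2). The *distortion* of a formulation is the factor within which it preserves optimal values. Our results are as follows.

– For every $k\ge2$ and every fixed complexity, the worst-case distortion of nonnegative k-submodular functions is exactly $k$, with or without monotonicity (Theorem 1). For fixed $k$ and $\varepsilon$, distortion below $k-\varepsilon$ can require complexity $n^{\Omega(1)}$, whereas complexity $n$ always gives an exact formulation.

– There are 2-extendible systems whose rank functions require either complexity or distortion $n^{\Omega(1)}$ (Theorem 2). Thus the exchange axiom behind the greedy algorithm does not imply even a coarse description by few matroids and knapsacks.

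– Both results follow from one inequality for the optimal values of submodular problems with few matroids and knapsacks (Lemma 6). The inequality does not depend on the number of copies.

A formulation is chosen for $f$ and must serve all outer constraints in (1). Some such requirement is necessary when computation is unrestricted, since one could otherwise write down an optimal solution. We claim no new approximation ratio or computational hardness for (1).

Several tools are borrowed. Our functions are truncated minima over families of nearly disjoint sets, as in Balcan and Harvey (2018), with overlaps counted as in the predimension of Hrushovski (1993). Our test sets use the idea of Nisan and Wigderson (1994) that one coordinate can vary freely while the others take few values. Lemma 4(iv) is the usual second-moment proof of the Johnson bound.

### 1.3 Organization

Section 2 defines formulations. Section 3 presents the test sets and the inequality. Sections 4 and 5 construct a k-submodular function and a 2-extendible system that violate it. The lemmas that are not quoted from the literature are proved in the Appendix.

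## 2 Preliminaries

### 2.1 k-Submodular function

Throughout, $k\ge2$. A set $X\subseteq G\times[k]$ is *consistent* if it contains at most one pair over each element of $G$. We identify $(k+1)^G$ with the consistent sets, and call $f$ *monotone* if it is nondecreasing under inclusion. For a set function $g$, write $g(Y\mid K)=g(Y\cup K)-g(K)$.

**Lemma 1** (Ward and Živný 2016) *A k-submodular function is submodular on the subsets of each consistent set. Conversely, a monotone function with this property is k-submodular.*

The constraints in (1) involve only the support, so the relevant set function is

$$f^*(S)=\max\{f(\mathbf x)\mid U(\mathbf x)\subseteq S\},\qquad S\subseteq G.$$

We need two probabilistic facts.

**Lemma 2** (i) (Buchbinder et al. 2014) *Let $g$ be nonnegative and submodular. If a random set $K$ contains each element with probability at most $\delta$, not necessarily independently, then $\mathbb E\,g(K)\ge(1-\delta)g(\emptyset)$.*

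(ii) (Hoeffding 1963) *A sum of $\ell$ independent variables, each confined to an interval of length $\Lambda$, exceeds its mean by $d$ or more with probability at most $\exp(-2d^2/(\ell\Lambda^2))$. The same holds for the lower tail.*

### 2.2 Knapsack and matroid constraints

**Definition 1** A *program* $\Pi$ over $G$ consists of a finite set $E$ of *copies*, a map $\pi:E\to G$, a submodular function $g:2^E\to R_+$, matroids on subsets $E_i\subseteq E$, and knapsack constraints on $E$ with nonnegative costs and budgets. A set $Y\subseteq E$ is *feasible* if it respects all budgets and each $Y\cap E_i$ is independent in the $i$th matroid. Put

$$\operatorname{val}_\Pi(S)=\max\{g(Y)\mid Y\text{ feasible},\ \pi(Y)\subseteq S\}.$$

The program has *width* at most $p$ if it has at most $p$ knapsacks and every copy lies in at most $p$ of the sets $E_i$.

**Definition 2** A *formulation of complexity $p$* is a family of at most $2^p$ programs of width at most $p$. It represents $\varphi:2^G\to R_+$ with *distortion* $\alpha$ if

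$$\varphi(S)\le\max_\Pi\operatorname{val}_\Pi(S)\le\alpha\,\varphi(S)\qquad\text{for all }S\subseteq G.\tag{2}$$

There is no bound on $|E|$, on the total number of matroids, or on the time needed to construct or evaluate a program.

To see the meaning of (2) for $\varphi=f^*$, impose the constraints of (1) on $\pi(Y)$ and take the best value over all programs. Under (2), this value lies between the optimum of (1) and $\alpha$ times that optimum. Conversely, if this holds for every choice of constraints in (1), then (2) follows, because a knapsack can express $U(\mathbf x)\subseteq S$. A program therefore only has to find a good support. Labels may be assigned afterwards, as in the inner greedy step of Yu et al. (2023).

**Lemma 3** *Let $f$ be nonnegative and k-submodular. Then $f^*$ is represented with distortion $k$ by a single program without constraints, and with distortion $1$ by a formulation of complexity $n$.*

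**Definition 3** (Mestre 2006) A nonempty family $\mathcal I\subseteq2^G$ closed under subsets is *2-extendible* if, whenever $X\subseteq Y\in\mathcal I$, $e\notin Y$ and $X\cup\{e\}\in\mathcal I$, there is $Z\subseteq Y\setminus X$ with $|Z|\le2$ and $(Y\setminus Z)\cup\{e\}\in\mathcal I$. Its *rank function* is $S\mapsto\max\{|X|\mid X\subseteq S,\ X\in\mathcal I\}$.

## 3 Construction overview

### 3.1 Test sets

Fix integers $h\ge100$ and $2\le k\le h$, and set

$$\delta=1/h,\quad M=h^{60},\quad q=h^3M,\quad D=h^7M,\quad R=M/h^{18},\quad A=h^{26},\quad\tau=M/h^3,$$

$$T=M^7,\qquad N=DT,\qquad b=M^{16},\qquad s=Tb.$$

No attempt is made to optimize the exponents.

A *point* is a vector $j\in[N]^T$. A *line of direction $t$* consists of the $N$ points with prescribed coordinates outside $t$. Write $a(j,t)$ for the line of direction $t$ through $j$. Two distinct points are *adjacent* if they lie on a common line. Distinct lines share at most one point, and a point outside a line is adjacent to at most one of its points.

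We will assign to each line $a$ an index $\rho(a)$, called its *row*. Many lines have the same row. Put $\rho_t(j)=\rho(a(j,t))$. For each row $\rho$ and each $u\in[N]$ there will be a *block* $Q(\rho,u)$ of $b$ elements of a ground set $G_0$, together with a consistent set $\hat Q(\rho,u)$ whose support is that block. For a row $\rho$, a point $j$ and a line $a$ of direction $t$, define

$$O_\rho=\bigcup_{u\in[N]}Q(\rho,u),\qquad S_j=\bigcup_{r\in[T]}Q(\rho_r(j),j_r),\qquad P_a=\bigcup_{j\in a}\bigcup_{r\ne t}Q(\rho_r(j),j_r).$$

Let $\hat O_\rho$ and $F_j$ be the first two unions with $\hat Q$ in place of $Q$.

**Lemma 4** *These objects can be chosen with $|G_0|\le M^{35}$ so that the following hold.*

(i) *The unions defining $O_\rho$ and $S_j$ are disjoint, so $|O_\rho|=Ds$ and $|S_j|=s$. The union defining $P_a$ involves at most $qT$ distinct pairs $(\rho,u)$. Moreover, $|P_a|\le Ms$ and $P_a\cap O_{\rho(a)}=\emptyset$.*

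(ii) *For distinct points, $|S_j\cap S_{j'}|$ is at most $3s/M$ if they are adjacent and at most $3s/M^2$ otherwise. Also $|S_j\cap P_a|\le3s/M$ for $j\notin a$, $|P_a\cap P_{a'}|\le3s$ for $a\ne a'$, and $|O_\rho\cap O_{\rho'}|\le2h^7s$ for $\rho\ne\rho'$. Each $O_\rho$ meets each $S_j$ and each $P_a$ in at most $b$ elements.*

(iii) *If $a$ is uniform among the lines with a given row, then each element lies in $P_a$ with probability at most $\delta$.*

(iv) *For every consistent $X$, each line has at most $2h^2M$ points $j$ with $|X\cap F_j|\ge(1/k+2\delta)s$.*

As $j$ runs along $a$, one block of $S_j$ runs through all of $O_{\rho(a)}$, while the others stay in the much smaller set $P_a$.

A set $\mathcal J$ of points is *sparse* if $|\mathcal J|\le h^9M$ and each line contains at most $M/h^{16}$ of its points. A point is *crowded* by $\mathcal J$ if it is adjacent to at least $\tau$ points of $\mathcal J$.

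**Lemma 5** *A sparse set $\mathcal J$ crowds at most $2|\mathcal J|/\tau\le2h^{12}$ points. If $j$ is not crowded, then $S_j$ meets $\bigcup_{j'\in\mathcal J\setminus\{j\}}S_{j'}$ in at most $4s/h^3$ elements.*

### 3.2 An inequality for programs

Fix an optimal solution of a program over each $O_\rho$. The parts of these solutions that are used over $P_a$ have little total value. They can therefore obstruct only a small part of the solution over $O_{\rho(a)}$, whether through the objective or through a matroid. After this part is deleted, pieces of $T$ different solutions fit together over a typical $S_j$.

**Lemma 6** *Let a program over $G_0$ have width at most $h$ and satisfy $\operatorname{val}(S)\le2h|S|$ for all $S$. For a uniform point $j$ and a uniform line $a$,*

$$\mathbb E_j\operatorname{val}(S_j)\ \ge\ \frac{1-\delta}{D}\,\mathbb E_a\operatorname{val}(O_{\rho(a)})-\delta s.\tag{3}$$

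### 3.3 A criterion for lower bounds

For a function $\varphi$ on subsets of $G_0$, let $\varphi^\oplus$ be the sum of $h^5$ duplicates of $\varphi$ on disjoint duplicates of $G_0$. Its ground set has at most $M^{36}=h^{2160}$ elements. Passing to this sum removes the advantage of enumeration.

**Lemma 7** *Let $\theta\ge\delta$. Suppose that $0\le\varphi(S)\le2|S|$ for all $S$, $\varphi(O_\rho)=Ds$ for all $\rho$, and $\varphi(S_j)\le\theta s$ for all $j$. Then every formulation of complexity $h$ for $\varphi^\oplus$ has distortion at least $(1-3\delta)/\theta$.*

## 4 Analysis for monotone or non-monotone k-submodular functions

We construct $f$ so that $f^*$ satisfies Lemma 7 with $\theta$ close to $1/k$. Roughly, $f(X)$ is the least cost of covering $X$, when single pairs cost $1$ and certain sets are available at a discount. Besides the sets $F_j$, these are

$$\bar F_j=(S_j\times[k])\setminus F_j,\qquad\bar O_\rho=(O_\rho\times[k])\setminus\hat O_\rho,\qquad Z_a=P_a\times[k].$$

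By Lemma 4(i),

$$\bar F_j\subseteq Z_a\cup\bar O_{\rho(a)}\quad\text{and}\quad|F_j\setminus Z_a|=b\qquad\text{for }j\in a.\tag{4}$$

Put $v_0=(1/k+2\delta)s$ and $v_1=(1/k+4\delta)s$. Once $Z_a$ has been bought, the remaining block of $F_j$ should be covered only when $|X\cap F_j|\ge v_0$, apart from a few exceptional points. By Lemma 4(iv), a consistent set meets this condition for few $j\in a$. This keeps $\hat O_{\rho(a)}$ expensive.

A *state* is a tuple $\sigma=(\mathcal A,\mathcal R,\mathcal F,\mathcal E)$ consisting of a set of lines, a set of rows and two sets of points, such that $\rho(a)\in\mathcal R$ and $a\subseteq\mathcal F\cap\mathcal E$ for every $a\in\mathcal A$. States are ordered by componentwise inclusion, and they are closed under componentwise union and intersection. A point is *absorbed* if it lies on a line of $\mathcal A$. The *members* of $\sigma$ and their prices are as follows.

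| Type | Member | Range | Price |
|---|---|---|---|
| large | $Z_a$ | $a\in\mathcal A$ | $Rs$ |
| large | $\bar O_\rho$ | $\rho\in\mathcal R$ | $Rs$ |
| small | $F_j$ | $j\in\mathcal F$ not absorbed | $v_1$ |
| small | $\bar F_j$ | $j\in\mathcal E$ not absorbed | $\delta s$ |

Let $n_L(\sigma)$ and $n_S(\sigma)$ count the large and small members, and let $C(\sigma)$ be the union of all members. Let $\mathcal J(\sigma)$ consist of the points of $\mathcal F\cup\mathcal E$ that are not absorbed. The state is *admissible* if $n_L(\sigma)\le A$ and $\mathcal J(\sigma)$ is sparse. For a state, "crowded" refers to $\mathcal J(\sigma)$.

An absorbed point $j$ is *surrounded* if, for every line $a$ through $j$, at least $\tau/2$ points of $(\mathcal F\cup\mathcal E)\setminus a$ are adjacent to $j$. Let $\operatorname{Sur}(\sigma)$ be the set of these points. Finally, put

$$\nu(\sigma)=\sum_{\text{members }K}\big(|K|-\operatorname{price}(K)\big),\qquad\mu(\sigma)=|\mathcal R|+|\mathcal F|+|\mathcal E|-(2N-M)|\mathcal A|.$$

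**Lemma 8** (i) *The function $\nu$ is supermodular on states and $\mu$ is modular. On admissible states, $\mu$ is strictly increasing and $0\le\mu\le M^2$.*

(ii) *The set $\operatorname{Sur}(\sigma)$ is nondecreasing in $\sigma$. It has at most $M$ points when $\sigma$ is admissible.*

(iii) *In an admissible state, a small member at a point that is not crowded meets the union of the other members in at most $\delta s/4$ pairs.*

For a consistent set $X$, an admissible state $\sigma$ and a set $\mathcal H\subseteq\mathcal F$, define

$$\Gamma(X,\sigma,\mathcal H)=X\cup C(\sigma)\cup\bigcup_{j\in\mathcal H\cup\operatorname{Sur}(\sigma)}F_j,$$

$$\Phi(X,\sigma,\mathcal H)=|\Gamma(X,\sigma,\mathcal H)|-\nu(\sigma)-bM^2\mu(\sigma)^2+\delta|X|+\frac hT\sum_{j\in\mathcal H}\big(v_0-|X\cap F_j|\big).\tag{5}$$

The quantity $bM^2\mu(\sigma)^2$ lies in $[0,s/M]$. It pays for small errors when two states are incomparable. Our function is

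$$f(X)=\min\Big\{Ds,\ \min_{\sigma\text{ admissible},\ \mathcal H\subseteq\mathcal F}\Phi(X,\sigma,\mathcal H)\Big\}.\tag{6}$$

**Lemma 9** *For consistent $X$ and admissible $\sigma$, at most $M^2/2$ points $j\in\mathcal F$ satisfy $|X\cap F_j|\ge v_0$. For every $\mathcal H\subseteq\mathcal F$,*

$$\Phi(X,\sigma,\mathcal H)\ge|X\setminus C(\sigma)|+\frac{Rs}2\,n_L(\sigma)+\frac{\delta s}2\,n_S(\sigma).\tag{7}$$

The next lemma shows that minimizers lie well inside the admissible region, so two of them can be combined.

**Lemma 10** *Suppose that $\Phi(X,\sigma,\mathcal H)=f(X)<Ds$. Then:*

(i) *$n_L(\sigma)\le2h^{25}$, $n_S(\sigma)\le2h^8M$ and $|\mathcal H|\le M^2/2$;*

(ii) *each line contains at most $5hR$ points of $\mathcal J(\sigma)$;*

(iii) *if $F_j$ is a member and $j$ is not crowded, then $|X\cap F_j|\ge v_1-\delta s/2$;*

(iv) *if $j$ is absorbed and $|X\cap F_j|>v_0+\delta s$, then $j\in\mathcal H$.*

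**Lemma 11** *The function (6) is nonnegative, monotone and k-submodular.*

**Theorem 1** *Let $k\ge2$ and $p\ge1$ be integers, and let $0<\varepsilon<1$. There is a nonnegative monotone k-submodular function $f$ on $(kp/\varepsilon)^{O(1)}$ elements such that every formulation of complexity $p$ for $f^*$ has distortion at least $k-\varepsilon$. Distortion $k$ is attainable for every nonnegative k-submodular function, monotone or not.*

**Proof** The last statement is Lemma 3. For the first, take $h=\max\{100,p,\lceil9k^2/\varepsilon\rceil\}$ and the function (6). We check the hypotheses of Lemma 7 for $f^*$.

The empty state gives $f(X)\le(1+\delta)|X|$, so $f^*(S)\le2|S|$.

The consistent set $\hat O_\rho$ has $Ds$ pairs and is disjoint from $\bar O_\rho$. By Lemma 4(ii), it meets every other large member in at most $2h^7s\le Rs/2$ pairs, and every small member in at most $b\le\delta s/2$ pairs. Thus (7) gives $\Phi(\hat O_\rho,\sigma,\mathcal H)\ge Ds$ for all admissible $\sigma$. Hence $f^*(O_\rho)=Ds$.

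If $X$ has support in $S_j$, take $\sigma=(\emptyset,\emptyset,\{j\},\{j\})$ and $\mathcal H=\emptyset$. Then $\Gamma=S_j\times[k]$ and $\nu=ks-v_1-\delta s$. Hence $f^*(S_j)\le v_1+2\delta s=(1/k+6\delta)s$.

The sum of $h^5$ duplicates of $f$ on disjoint ground sets is monotone and k-submodular by Lemma 11. Its best-labeling value is $(f^*)^\oplus$. By Lemma 7, the distortion is at least

$$\frac{1-3\delta}{1/k+6\delta}\ge k(1-3\delta-6k\delta)\ge k-\frac{9k^2}h\ge k-\varepsilon.\qquad\square$$

A nonnegative submodular function on $G\times[k]$ with the partition matroid is one program of width one, so Theorem 1 covers the reduction discussed in the Introduction. Letting $p$ grow and using Lemma 3 gives the following statement.

**Corollary 1** *There is an absolute constant $c>0$ with the following property. For fixed $k\ge2$ and $0<\varepsilon<1$, and for infinitely many $n$, some monotone k-submodular function on $n$ elements needs complexity greater than $n^c$ for distortion below $k-\varepsilon$. Complexity $n$ always suffices for distortion $1$.*

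## 5 Analysis for 2-extendible systems

In this section we apply Lemma 4 with $k=2$ and ignore the labels. For $X\subseteq G_0$, a set $\mathcal A$ of lines and a set $\mathcal J$ of points, put

$$\Psi_1(X,\mathcal A)=\Big|X\cup\bigcup_{a\in\mathcal A}P_a\Big|-\sum_{a\in\mathcal A}(|P_a|-Rs),\qquad\Psi_2(X,\mathcal J)=\Big|X\cup\bigcup_{j\in\mathcal J}S_j\Big|-(1-\delta)s|\mathcal J|,$$

$$r_1(X)=\min\Big\{Ds,\min_{|\mathcal A|\le A}\Psi_1(X,\mathcal A)\Big\},\qquad r_2(X)=\min\Big\{Ds,\min_{\mathcal J\text{ sparse}}\Psi_2(X,\mathcal J)\Big\}.$$

Both $r_1$ and $r_2$ are integer valued, and adding an element increases each by $0$ or $1$.

**Lemma 12** (i) *$r_1(\emptyset)=r_2(\emptyset)=0$, and $r_1(O_\rho)=r_2(O_\rho)=Ds$ for every row $\rho$.*

(ii) *The function $r_1$ is a matroid rank function on $G_0$.*

(iii) *If $|W\cap P_a|\le Rs+1$ for every line $a$, then $r_2$ is a matroid rank function on the subsets of $W$.*

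The first matroid thus confines its independent sets to a region where $r_2$ behaves like a second matroid.

**Theorem 2** *For every integer $h\ge100$ there is a 2-extendible system on at most $h^{2160}$ elements such that every formulation of complexity $h$ for its rank function has distortion at least $h-3$.*

**Proof** Let $\mathcal I=\{X\subseteq G_0\mid r_1(X)=r_2(X)=|X|\}$. This family contains $\emptyset$. It is closed under subsets, because $r_1$ and $r_2$ vanish at $\emptyset$ and have increments at most $1$.

Let $X\subseteq Y\in\mathcal I$, $e\notin Y$ and $X\cup\{e\}\in\mathcal I$. For every line $a$,

$$|Y\cap P_a|=r_1(Y\cap P_a)\le\Psi_1(Y\cap P_a,\{a\})=Rs.$$

By Lemma 12, the restriction of $\mathcal I$ to $W=Y\cup\{e\}$ is an intersection of two matroids. In each of them $W$ contains at most one circuit. Such a circuit meets $Y\setminus X$, since $X\cup\{e\}$ is independent. Deleting one element of $Y\setminus X$ from each circuit shows that $\mathcal I$ is 2-extendible.

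Let $\varphi$ be the rank function of $\mathcal I$. Clearly $\varphi(S)\le|S|$. Lemma 12(i) gives $\varphi(O_\rho)=Ds$, and $\varphi(S_j)\le\Psi_2(S_j,\{j\})=\delta s$. The direct sum of $h^5$ duplicates of $\mathcal I$ is 2-extendible and has rank function $\varphi^\oplus$. Lemma 7 with $\theta=\delta$ finishes the proof. $\square$

Taking $E=G$ and a multiple of cardinality as the objective gives a statement about constraints alone.

**Corollary 2** *There is a constant $c>0$ such that, for infinitely many $n$, some 2-extendible system on $n$ elements has the following property. No intersection of at most $n^c$ matroids and $n^c$ knapsacks on the same ground set has a rank function within a factor $n^c$ of its rank function.*

## 6 Conclusions

Submodular maximization with knapsack and matroid constraints has been generalized to k-submodular objectives and to extendible constraints. We have shown that neither generalization can be absorbed into the original model by a formulation of small complexity that is independent of the outer constraints. For k-submodular objectives the worst-case loss is exactly $k$. For 2-extendible systems it is polynomial in the size of the ground set. In particular, the guarantees for (1) that are independent of $k$ do not come from such a representation.

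The exponents obtained here are very small, and their best values remain open. It is also open which set functions have formulations of bounded complexity and bounded distortion. Inequality (3) gives a necessary condition.

## Appendix

**Proof of Lemma 3:**

Take $E=G\times[k]$ with the natural projection, and let $g(Y)=\sum_{i=1}^kf(Y\cap(G\times\{i\}))$. This function is nonnegative and submodular by Lemma 1. If $\pi(Y)\subseteq S$, each summand is at most $f^*(S)$. If $Y$ is consistent, then $f(Y)\le g(Y)$, since nonnegative submodular functions are subadditive. Hence $f^*\le\operatorname{val}\le kf^*$.

For the second statement, choose for each $S$ a consistent set $X_S$ attaining $f^*(S)$. Use the program with $E=X_S$, objective $f$ and no constraints. Its value is at most $f^*$ everywhere and equals $f^*$ at $S$. There are $2^n$ such programs. $\square$

**Proof of Lemma 4:**

*Rows.* For distinct $t,r\in[T]$, choose independent uniformly random maps $\gamma_{t,r}:[N]\to[q]$. For $x\ne x'$, say that $t$ *confuses* $(r,x,x')$ if $\gamma_{t,r}(x)=\gamma_{t,r}(x')$. We require that:

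(a) each triple is confused by at most $2T/q$ values of $t$;

(b) any two triples with different $r$ are both confused by at most $2T/q^2$ values of $t$;

(c) each value of each $\gamma_{t,r}$ has at least $h$ preimages.

There are fewer than $M^{60}$ requirements. By Lemma 2(ii), with deviation $T/q^2$ in (a) and (b) and $N/(2q)$ in (c), each fails with probability at most $\exp(-M^2)$. Fix maps satisfying all of them.

A row is a pair $(t,z)$ with $z\in[q]^{[T]\setminus\{t\}}$, and $t$ is its *level*. Define $\rho_t(j)=(t,(\gamma_{t,r}(j_r))_{r\ne t})$. This is constant on lines of direction $t$.

*Blocks.* Let $G_0=[T]\times[N]\times[b]\times[M^3]$, so $|G_0|\le M^{35}$. Independently for each $(t,u,c)\in[T]\times[N]\times[b]$, choose independent uniformly random maps $\phi_r:[q]\to[M]$ for $r\ne t$, and $H:[M]^{[T]\setminus\{t\}}\to[M^3]$. Write $\phi(z)=(\phi_r(z_r))_r$. The $c$th element of $Q((t,z),u)$ is $(t,u,c,H(\phi(z)))$. Its label in $\hat Q((t,z),u)$ is uniform, chosen independently for every $(t,z,u,c)$. Blocks with different $(t,u)$ are disjoint.

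Fix $(t,u)$. For a singleton or an axis-parallel line $L\subseteq[q]^{[T]\setminus\{t\}}$, let $Q(L)=\bigcup_{z\in L}Q((t,z),u)$. Since $|\phi(L)|\le M$, we have $|Q(L)|\le Mb$. For each $c$, a common element of $Q(L)$ and $Q(L')$ arises from $\phi(L)\cap\phi(L')$ or from a collision of $H$. This gives the middle column below.

| $L$ and $L'$ | Bound on the mean for one $c$ | Required bound on $\lvert Q(L)\cap Q(L')\rvert$ |
|---|---|---|
| distinct singletons | $M^{-1}+M^{-3}$ | $2b/M$ |
| singletons differing in at least two coordinates | $M^{-2}+M^{-3}$ | $2b/M^2$ |
| a line and a singleton outside it | $M^{-1}+M^{-2}$ | $2b/M$ |
| distinct lines | $1+M^{-1}$ | $2b$ |

In the last case, the $\phi$-images of parallel lines meet with probability at most $1/M$, and those of nonparallel lines share at most one tuple.

Let $\chi(\rho,u)$ be the indicator vector of $\hat Q(\rho,u)$ minus $1/k$ times that of $Q(\rho,u)\times[k]$. Then $\|\chi(\rho,u)\|^2\le b$. For distinct rows of the same level, $\langle\chi(\rho,u),\chi(\rho',u)\rangle$ is a sum of $b$ independent variables in $[-1,1]$ with mean zero. We also require that it be at most $b/q$.

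Each of these requirements concerns a sum of independent variables indexed by $c$, and each allows a deviation of $b/M^3$. By Lemma 2(ii), each fails with probability at most $\exp(-2b/M^8)=\exp(-2M^8)$. Their number is at most $3TN(Tq^T)^2<\exp(M^8)$. Fix a choice satisfying all of them.

*Parts (i) and (iii).* Let $a$ have direction $t$. The set $P_a$ has no elements at level $t$. At each level $r\ne t$, its blocks have the same index $u=j_r$, and their rows lie on one axis-parallel line of direction $t$. This gives at most $q$ blocks and $Mb$ elements per level, and (i) follows. Given $\rho(a)$, the coordinate $j_r$ is uniform on a fibre of $\gamma_{t,r}$. An element $(r,u,c,y)$ can lie in $P_a$ only if $j_r=u$, so (c) gives (iii).

*Part (ii).* Suppose that $j$ and $j'$ differ in coordinate $r$. Their blocks at level $r$ are disjoint. At any other level their rows differ, unless that level confuses $(r,j_r,j'_r)$. Hence $|S_j\cap S_{j'}|\le2s/q+2s/M\le3s/M$. If they differ in at least two coordinates, (a) and (b) give

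$$|S_j\cap S_{j'}|\le\frac{2T}{q^2}\,b+\frac{4T}q\cdot\frac{2b}M+T\cdot\frac{2b}{M^2}\le\frac{3s}{M^2}.$$

If $j\notin a$, then $j$ differs from $a$ in one of the fixed coordinates of $a$. The third case of the table and (a) give $|S_j\cap P_a|\le2s/q+2s/M\le3s/M$.

For nonparallel lines, the last case of the table bounds the contribution of every level to $|P_a\cap P_{a'}|$ by $2b$. For distinct parallel lines, this bound holds at all but $2T/q$ levels, and each of those contributes at most $Mb$. In both cases the total is at most $3s$.

The first case of the table gives $|O_\rho\cap O_{\rho'}|\le2Nb/M=2h^7s$. Finally, $S_j$ and $P_a$ use at most one index $u$ per level, so each meets $O_\rho$ within a single block.

*Part (iv).* For $j$ on a line $a$ of direction $t$, let $\chi_j=\sum_{r\ne t}\chi(\rho_r(j),j_r)$. Then $\|\chi_j\|^2\le s$. For distinct $j,j'\in a$, property (a) and the bound on inner products give $\langle\chi_j,\chi_{j'}\rangle\le3s/q$.

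Let $x$ be the indicator vector of $X\cap(P_a\times[k])$. Consistency gives $\|x\|^2\le Ms$ and $\langle x,\chi_j\rangle\ge|X\cap F_j|-b-s/k$. The last expression is at least $\delta s$ for the points in question. If there are $\ell$ of them, the Cauchy–Schwarz inequality gives

$$(\ell\delta s)^2\le Ms\,(\ell s+3\ell^2s/q).$$

Thus $\ell(\delta^2-3\delta^3)\le M$, and $\ell\le2h^2M$. $\square$

**Proof of Lemma 5:**

The common neighbors of two adjacent points lie on their common line. Two distinct nonadjacent points have at most two common neighbors. So any two points have at most $M/h^{16}$ common neighbors in $\mathcal J$.

Suppose that there are $\ell=\lfloor2|\mathcal J|/\tau\rfloor+1$ crowded points. Since $(\ell-1)M/h^{16}\le2M/h^4\le\tau$, inclusion–exclusion gives

$$|\mathcal J|\ge\ell\tau-\binom\ell2\frac M{h^{16}}\ge\frac{\ell\tau}2>|\mathcal J|,$$

a contradiction. If $j$ is not crowded, Lemma 4(ii) bounds the overlap by $\tau\cdot3s/M+h^9M\cdot3s/M^2\le4s/h^3$. $\square$

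**Proof of Lemma 6:**

The hypothesis gives $g(\emptyset)=0$. For each row $\rho$, fix a feasible set $Y_\rho$ attaining $\operatorname{val}(O_\rho)$. Fix a linear order on $E$, and let $w_\rho(y)$ be the marginal value of $y\in Y_\rho$ with respect to its predecessors in $Y_\rho$. Subsets of feasible sets are feasible, so optimality and submodularity give

$$w_\rho(y)\ge g(\{y\}\mid Y_\rho\setminus\{y\})\ge0.$$

Submodularity also gives $w_\rho(Y)\le g(Y)$ for $Y\subseteq Y_\rho$.

Call $Y_{\rho,u}=Y_\rho\cap\pi^{-1}(Q(\rho,u))$ a *piece*. Every subset of a piece has value, and hence weight, at most $2hb$.

For a line $a$, let $K_a$ be the union of the pieces indexed by the pairs $(\rho,u)$ in the definition of $P_a$. Give each $y\in K_a$ the largest weight that it has in one of these pieces. By Lemma 4(i), $K_a$ is disjoint from $Y_{\rho(a)}$, and both $g(K_a)$ and the total weight of $K_a$ are at most $2hqs$.

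*Deletion.* Give the copies in $Y_{\rho(a)}$ their weights $w_{\rho(a)}$. Sort $Y_{\rho(a)}\cup K_a$ by nonincreasing weight, breaking ties by the fixed order. Delete $y\in Y_{\rho(a)}$ if, in some matroid containing $y$, it is spanned by its predecessors in this sorted list. Let $Y'_a$ be the remaining part of $Y_{\rho(a)}$.

Consider a prefix of the list. The number of its copies deleted because of matroid $i$ is at most the nullity of its intersection with $E_i$. Since $Y_{\rho(a)}\cap E_i$ is independent, this nullity is at most the number of copies of $K_a\cap E_i$ in the prefix. The weights are nonnegative and sorted, so matroid $i$ deletes no more weight than $K_a\cap E_i$ has. Summing over $i$, the deleted weight is at most $h\cdot2hqs$.

Add the deleted copies back to $Y'_a\cup K_a$ in the fixed order. Each has marginal value at most its weight. Therefore

$$g(Y'_a\mid K_a)\ge g(Y_{\rho(a)}\cup K_a)-2h(h+1)qs.$$

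Condition on $\rho(a)=\rho$. Since $\pi(K_a)\subseteq P_a$, Lemma 4(iii) lets us apply Lemma 2(i) to $K\mapsto g(Y_\rho\cup K)$. We obtain

$$\mathbb E_a\,g(Y'_a\mid K_a)\ge(1-\delta)\,\mathbb E_a\operatorname{val}(O_{\rho(a)})-2h(h+1)qs.\tag{8}$$

*Assembly.* For a point $j$, put $I_j^t=Y'_{a(j,t)}\cap Y_{\rho_t(j),j_t}$ and $I_j=\bigcup_tI_j^t$. The union is disjoint, $\pi(I_j)\subseteq S_j$, and $I_j^r\subseteq K_{a(j,t)}$ for $r\ne t$.

Sort $I_j$ as above, using the weights $w_{\rho_t(j)}$ on $I_j^t$. Every predecessor of $y\in I_j^t$ also precedes $y$ in the list for $a(j,t)$, because its weight there is at least as large. Thus no copy of $I_j$ is spanned by its predecessors, and $I_j$ satisfies all matroid constraints.

Submodularity gives $g(I_j)\ge\sum_tg(I_j^t\mid K_{a(j,t)})$. As $j$ runs along a line $a$ of direction $t$, the sets $I_j^t$ partition $Y'_a$. Hence $\sum_{j\in a}g(I_j^t\mid K_a)\ge g(Y'_a\mid K_a)$. Averaging and using $T/N=1/D$, we get

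$$\mathbb E_j\,g(I_j)\ge\frac1D\,\mathbb E_a\,g(Y'_a\mid K_a).\tag{9}$$

The same partition shows that the mean cost of $I_j$ in each knapsack is at most $1/D$ times its budget. By Markov's inequality, $I_j$ is infeasible with probability at most $h/D$. Also $g(I_j)\le2hs$ by subadditivity. Therefore

$$\mathbb E_j\operatorname{val}(S_j)\ge\mathbb E_j\,g(I_j)-2h^2s/D.$$

Together with (8) and (9) this proves (3), because $2h(h+1)q+2h^2\le\delta D$. $\square$

**Proof of Lemma 7:**

Let $\alpha$ be the distortion. We may assume $\alpha\le h$, since $\theta\ge\delta$. The restriction of any program $\Pi$ of the formulation to one duplicate of $G_0$ then satisfies the hypothesis of Lemma 6.

In each of the $\ell=h^5$ duplicates, independently choose a uniform line $a$, and let $O^{(i)}$ be the resulting set $O_{\rho(a)}$. By (2) and (3),

$$0\le\operatorname{val}_\Pi(O^{(i)})\le hDs,\qquad\mathbb E\operatorname{val}_\Pi(O^{(i)})\le\frac{\alpha\theta+\delta}{1-\delta}\,Ds.$$

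By Lemma 2(ii), the sum over $i$ exceeds its mean by $\delta\ell Ds$ with probability at most $e^{-2h}<2^{-h}$. Fix a choice for which this happens for no program.

Each $\operatorname{val}_\Pi$ is subadditive, because $g$ is subadditive and feasibility is closed under subsets. Applying (2) to $\bigcup_iO^{(i)}$ gives

$$\ell Ds\le\Big(\frac{\alpha\theta+\delta}{1-\delta}+\delta\Big)\ell Ds.$$

Hence $\alpha\theta\ge(1-\delta)^2-\delta\ge1-3\delta$. $\square$

**Proof of Lemma 8:**

(i) The function $\nu$ equals a modular function minus $(ks-v_1-\delta s)\,|\bigcup_{a\in\mathcal A}a|$. The coefficient is positive and the size of a union is submodular, so $\nu$ is supermodular. Clearly $\mu$ is modular.

Let $\sigma<\sigma'$ be admissible. Each new line has at least $N-M/h^{16}-A>N-M/2$ points that lie outside $\mathcal J(\sigma)$ and on no other line of $\sigma'$. These points are new in both $\mathcal F$ and $\mathcal E$, so they outweigh the term $2N-M$. If there is no new line, some other component grows. In both cases $\mu(\sigma)<\mu(\sigma')$.

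The empty state has $\mu=0$, and every admissible state has $\mu\le A+2h^9M+AM\le M^2$.

(ii) Monotonicity is immediate from the definition. Fix $a\in\mathcal A$. At most $A$ of its points lie on another line of $\mathcal A$. Any other surrounded point of $a$ is adjacent to at most $A$ absorbed points outside $a$, and hence to at least $\tau/4$ points of $\mathcal J(\sigma)$. Each point of $\mathcal J(\sigma)$ is adjacent to at most one point of $a$. So $a$ has at most $A+4h^{12}$ surrounded points, and $A(A+4h^{12})\le M$.

(iii) The two small members at one point are disjoint, and this point lies on no line of $\mathcal A$. By Lemmas 4(ii) and 5, the overlap is at most $k(4s/h^3+3As/M)\le\delta s/4$. $\square$

**Proof of Lemma 9:**

By Lemma 4(iv), the number of points in the first statement is at most $2h^2MA+h^9M\le M^2/2$. Only these points can contribute negatively to the sum in (5). Since $hM^2/T\le\delta$, the last two terms of (5) have a nonnegative total.

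By Lemma 4(ii), two large members share at most $2h^8s$ pairs. So each meets the union of the other large members in at most $2h^8As\le Rs/4$ pairs. For small members at points that are not crowded, use Lemma 8(iii). The small members at one crowded point have total size at most $ks$, and there are at most $2n_S/\tau$ crowded points. Every small member has price at least $\delta s$. Thus

$$|C(\sigma)|-\nu(\sigma)\ge\frac34Rs\,n_L+\frac34\delta s\,n_S-\frac{2ks}\tau\,n_S\ge\frac34Rs\,n_L+\frac58\delta s\,n_S.$$

The quantity $bM^2\mu^2$ is zero for the empty state. Every other state has a member, and $bM^2\mu^2\le s/M\le\delta s/8$. Since $|\Gamma|\ge|X\setminus C(\sigma)|+|C(\sigma)|$, inequality (7) follows. $\square$

**Proof of Lemma 10:**

(i) The bounds on $n_L$ and $n_S$ follow from (7). If $j\in\mathcal H$ and $|X\cap F_j|<v_0$, then removing $j$ from $\mathcal H$ decreases $\Phi$. So Lemma 9 bounds $|\mathcal H|$.

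(ii) Lines of $\mathcal A$ contain no point of $\mathcal J(\sigma)$. For $a\notin\mathcal A$, add $a$ to $\mathcal A$, its row to $\mathcal R$, and its points to $\mathcal F$ and $\mathcal E$. Keep $\mathcal H$ unchanged. The new state is admissible by (i).

Let $W$ be the union of the one or two new large members, which are disjoint. Let $\mathcal K$ be the family of small members of $\sigma$ at points of $a$. Let $\mathcal K_0\subseteq\mathcal K$ consist of those at points that are not crowded.

By (4) and Lemma 8(ii), $|\Gamma|$ increases by at most $|W|-|Z_a\cap C(\sigma)|+Mb$. The function $\nu$ increases by at least

$$|W|-2Rs-\sum_{K\in\mathcal K}(|K|-\operatorname{price}(K)).$$

Each $K\in\mathcal K$ has at most $kb$ pairs outside $Z_a$, so Lemma 8(iii) gives

$$|Z_a\cap C(\sigma)|\ge\sum_{K\in\mathcal K_0}(|K|-kb-\delta s/4).$$

There are at most $2h^{12}$ crowded points, and $\mu$ increases. The change in $\Phi$ is therefore at most

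$$2Rs+Mb+2h^{12}ks-|\mathcal K_0|\,\delta s/2.$$

This change is nonnegative, so $|\mathcal K_0|\le4hR+5h^{14}$. Adding the crowded points gives a total of at most $5hR$.

(iii) Remove $j$ from $\mathcal F$, and from $\mathcal H$ if it is present. The state remains admissible and $\Gamma$ can only shrink. There are at most $M^2$ points $j'\ne j$ in $\mathcal H\cup\operatorname{Sur}(\sigma)$. For each of them, all but at most $b$ pairs of $F_{j'}$ lie in a member other than $F_j$. By Lemma 8(iii), $\Gamma$ loses at least

$$s-|X\cap F_j|-\delta s/4-M^2b$$

pairs. The function $\nu$ decreases by $s-v_1$. The remaining terms of (5) increase by at most $s/M+hb$. Minimality gives

$$|X\cap F_j|\ge v_1-\delta s/4-M^2b-s/M-hb\ge v_1-\delta s/2.$$

(iv) Suppose that $j\notin\mathcal H$. By (4), adding $j$ to $\mathcal H$ changes $\Phi$ by less than $b-(h/T)\delta s=0$, a contradiction. $\square$

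**Proof of Lemma 11:**

Nonnegativity follows from (7).

*Monotonicity.* Let $X'=X\cup\{x\}$ be consistent. If $f(X')=Ds$, then $f(X)\le f(X')$. Otherwise, take a minimizer $(\sigma,\mathcal H)$ for $X'$. By Lemma 10(i),

$$f(X)\le\Phi(X,\sigma,\mathcal H)\le f(X')-\delta+\frac hT|\mathcal H|\le f(X').$$

*Submodularity.* By Lemma 1, it remains to prove

$$f(X_1)+f(X_2)\ge f(X_1\cup X_2)+f(X_1\cap X_2)\tag{10}$$

when $X_1\cup X_2$ is consistent and $|X_1\setminus X_2|=|X_2\setminus X_1|=1$. If $f(X_1)$ or $f(X_2)$ equals $Ds$, this follows from monotonicity and $f\le Ds$.

Otherwise, choose minimizers $(\sigma_i,\mathcal H_i)$ for $X_i$. Use the subscripts $\cup$ and $\cap$ for the componentwise union and intersection of the two triples $(X_i,\sigma_i,\mathcal H_i)$.

We first check that $\sigma_\cup$ and $\sigma_\cap$ are admissible. Each has at most $4h^{25}\le A$ large members. Consider a point of $\mathcal J(\sigma_\cup)$ or $\mathcal J(\sigma_\cap)$ that is outside $\mathcal J(\sigma_1)\cup\mathcal J(\sigma_2)$. It must lie on a line of $\mathcal A_1\setminus\mathcal A_2$ and on a line of $\mathcal A_2\setminus\mathcal A_1$. There are at most $A^2$ such points, and at most $A$ on any one line. By Lemma 10, each of the two sets therefore has at most $4h^8M+A^2\le h^9M$ points, with at most $10hR+A\le M/h^{16}$ on each line. So both are sparse.

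In (5), the term $-\nu$ is submodular, $\delta|X|$ is modular, and the last term is jointly submodular in $(X,\mathcal H)$. Since $\mu$ is modular,

$$\Phi_1+\Phi_2-\Phi_\cup-\Phi_\cap\ge|\Gamma_1|+|\Gamma_2|-|\Gamma_\cup|-|\Gamma_\cap|+2bM^2(\mu_1-\mu_\cap)(\mu_2-\mu_\cap).\tag{11}$$

It suffices to show that the right side is nonnegative. We use two observations.

First, every member of $\sigma_\cup$ is a member of $\sigma_1$ or $\sigma_2$. Hence $\Gamma_\cup\subseteq\Gamma_1\cup\Gamma_2$, apart from at most $b$ pairs for each point that is surrounded in $\sigma_\cup$ but in neither $\sigma_i$.

Second, by (4) and the monotonicity of $\operatorname{Sur}$, every set in the union defining $\Gamma_\cap$ lies in $\Gamma_1\cap\Gamma_2$, except possibly the members $F_j$ of $\sigma_\cap$. Such a member has at most $b$ pairs outside each $\Gamma_i$.

*Case 1: $\sigma_1$ and $\sigma_2$ are incomparable.* The observations give

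$$|\Gamma_\cup|+|\Gamma_\cap|\le|\Gamma_1|+|\Gamma_2|+(M+2h^9M)b.$$

By Lemma 8(i), both differences $\mu_i-\mu_\cap$ are positive integers. The last term of (11) is at least $2bM^2$, which covers the error.

*Case 2: the states are comparable.* Say $\sigma_1\le\sigma_2$, so $\sigma_\cap=\sigma_1$ and $\sigma_\cup=\sigma_2$. The last term of (11) vanishes, and the first observation gives $\Gamma_\cup\subseteq\Gamma_1\cup\Gamma_2$. We show that every member $F_j$ of $\sigma_1$ lies in $\Gamma_2$.

If $j$ is not absorbed in $\sigma_2$, then $F_j$ is a member of $\sigma_2$. So suppose that $j$ is absorbed in $\sigma_2$.

If $j$ is crowded in $\sigma_1$, it has at least $\tau$ neighbors in $\mathcal J(\sigma_1)\subseteq\mathcal F_2\cup\mathcal E_2$. At most $\tau/2$ of them lie on any one line, so $j\in\operatorname{Sur}(\sigma_2)$.

If $j$ is not crowded in $\sigma_1$, Lemma 10(iii) gives

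$$|X_2\cap F_j|\ge|X_1\cap F_j|-1\ge v_1-\delta s/2-1>v_0+\delta s,$$

so $j\in\mathcal H_2$ by Lemma 10(iv).

In every case $F_j\subseteq\Gamma_2$. Hence $\Gamma_\cap\subseteq\Gamma_1\cap\Gamma_2$, and the right side of (11) is nonnegative. This proves (10). $\square$

**Proof of Lemma 12:**

(i) For $|\mathcal A|\le A$, Lemma 4(ii) and $3A\le R/2$ give

$$\Psi_1(X,\mathcal A)\ge\Big|X\setminus\bigcup_{a\in\mathcal A}P_a\Big|+\frac{Rs}2|\mathcal A|.\tag{12}$$

For sparse $\mathcal J$, Lemma 5 gives $|\bigcup_{j\in\mathcal J}S_j|\ge(1-4/h^3-2/\tau)s|\mathcal J|$. Therefore

$$\Psi_2(X,\mathcal J)\ge\Big|X\setminus\bigcup_{j\in\mathcal J}S_j\Big|+\frac{\delta s}2|\mathcal J|.\tag{13}$$

These bounds and the empty families give $r_1(\emptyset)=r_2(\emptyset)=0$. The set $O_\rho$ meets each $P_a$ and each $S_j$ in at most $b\le\delta s/2$ elements. So both bounds are at least $Ds$ for $X=O_\rho$.

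(ii) Only submodularity remains to be shown. If $r_1(X_1)$ or $r_1(X_2)$ equals $Ds$, the submodular inequality for $X_1,X_2$ follows from monotonicity. Otherwise, (12) shows that minimizers $\mathcal A_1,\mathcal A_2$ have at most $2h^{25}$ lines each. Their union and intersection are then allowed in the definition of $r_1$. Since $\Psi_1$ is jointly submodular in $(X,\mathcal A)$, the inequality follows.

(iii) The function $\Psi_2$ is also jointly submodular. The argument for (ii) therefore applies, provided that the union of two minimizers is sparse.

Let $X\subseteq W$ and $\Psi_2(X,\mathcal J)=r_2(X)<Ds$. By (13), $|\mathcal J|\le2h^8M$. For $j\in\mathcal J$ not crowded, let $S'_j$ be the part of $S_j$ outside the sets $S_{j'}$ with $j'\in\mathcal J\setminus\{j\}$. By Lemma 5, $|S'_j|\ge s-4s/h^3$.

Removing $j$ from $\mathcal J$ changes $\Psi_2$ by $(1-\delta)s-|S'_j\setminus X|$, and this change is nonnegative. Hence $|S'_j\cap X|\ge\delta s-4s/h^3$. If $j\in a$, at most $b$ of these elements lie outside $P_a$, so at least $\delta s/2$ lie in $W\cap P_a$.

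The sets $S'_j$ are pairwise disjoint. Thus each line contains at most $2h(R+1)+2h^{12}\le3hR$ points of $\mathcal J$. Since $4h^8M\le h^9M$ and $6hR\le M/h^{16}$, the union of two minimizers is sparse. $\square$
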